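\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\obs}[2]{\smallskip\noindent\textcircled{#1} \textbf{#2}}

\begin{document}

\title{A Short Convergence Proof for Federated Learning\\ with Nesterov Accelerated Gradient}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In federated learning (FL), workers train on their own data and an aggregator periodically averages the results. FedNAG, due to Yang, Bao, Yuan, Tran and Zomaya, runs Nesterov Accelerated Gradient (NAG) at the workers and averages both models and momenta. Its convergence bound for convex losses was proved through four coupled estimates, a conditional convergence theorem and an argument by contradiction. We give a short, self-contained proof consisting of one scalar comparison, one completed square and one induction. It yields the same bound with the same constants, and shows that the bound holds for the last aggregated model as well as the best one. We also make explicit a positivity condition that the original proof uses and that cannot be dropped, and we repair the comparison with FedAvg for small step sizes.
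\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{raining} data are often spread over devices or organizations that cannot pool them. Federated learning (FL) trains a common model in this situation by exchanging parameters only. In FedAvg~\cite{fedavg}, each worker takes $\tau$ gradient steps on its own loss, after which an aggregator averages the models. Between aggregations the workers drift apart, and a convergence proof has to weigh this drift against the progress made.

Momentum makes the drift harder to follow, because errors in the model and in the momentum feed each other. Yang et al.~\cite{fednag} carried out the analysis for FedNAG, in which the workers use Nesterov Accelerated Gradient (NAG). Their main theorem~\cite[Theorem~3]{fednag} bounds the optimality gap of the best aggregated model after $T$ iterations by
\[
\frac{1}{2T\omega\alpha}+\sqrt{\frac{1}{4T^2\omega^2\alpha^2}+\frac{\rho h(\tau)}{\omega\alpha\tau}}+\rho h(\tau),
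\]
where $h$ is an explicit bound on the drift. All constants are defined below.

We prove this theorem from its assumptions in three steps. (1) We eliminate the momentum by writing each model as a weighted sum of past gradients. The drift then obeys a single scalar inequality, whose solution gives exactly $h$. (2) We obtain the progress of a centralized NAG step by completing a square. (3) We combine the two by a direct induction over the rounds. Step (3) needs no lower bound on the optimality gaps, so it applies to the last model. Table~\ref{tab:compare} lists what each step replaces. The algorithm is unchanged, and we refer to~\cite{fednag} for experiments.

\begin{table}[h]
\centering
\caption{The two proofs of the FedNAG bound}
\label{tab:compare}
\begin{tabular}{p{0.17\textwidth}p{0.45\textwidth}p{0.26\textwidth}}
\toprule
Task & Proof in~\cite{fednag} & This paper\\
\midrule
Drift & Estimates of local momentum, local model, averaged momentum and averaged model, using three lemmas & One scalar comparison, with no momentum estimate\\
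Sign of $h$ & A fourth lemma and a monotonicity argument & Read off from a nonnegative sum\\
One step & Expansion and Young's inequality & A completed square\\
All rounds & A theorem with four conditions, then a case distinction and a contradiction & One induction\\
\midrule
Model covered & Best & Last, and hence best\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Works}

\subsection{Convergence of Federated Learning}
The framework is that of S.~Wang et al.~\cite{wang} for FedAvg. The virtual centralized updates, the cancellation of the gradient divergence under averaging, and the form of the final bound come from that paper, and we keep all three. Its authors note that the best and last models usually agree in practice, but prove their unconditional bound for the best one. A short recent derivation of the drift bound without momentum is given in~\cite[Proposition~5.4]{cov}. Writing a local momentum update as a nonnegative combination of gradients is the basis of the FedNova analysis of J.~Wang et al.~\cite{fednova}. We combine that representation with the classical discrete Gr\"onwall comparison.

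\subsection{Momentum in Machine Learning}
The two standard momentum methods are due to Polyak~\cite{polyak} and Nesterov~\cite{nesterov}. We need none of their convergence theory. From centralized optimization we borrow the device of tracking the reciprocal of the optimality gap, as in the textbook proof for gradient descent~\cite[Theorem~3.3]{bubeck}. It is also used in~\cite{wang,fednag}.

\subsection{Momentum in Federated Learning}
Liu et al.~\cite{mfl} extended~\cite{wang} to Polyak's momentum, and~\cite{fednag} treats NAG along similar lines. The later hierarchical algorithm HierMo~\cite{hiermo} obtains its drift bound by the same four estimates as~\cite{fednag}. Yu et al.~\cite{yu} study the same update rule with stochastic gradients and bound the average squared gradient norm, under a restriction on the product of the step size and $\tau$. Qu et al.~\cite{qu} prove linear speedup for a stochastic Nesterov FedAvg. These last two results are of a different form from the bound above. We know of no earlier proof of that bound that avoids the route of~\cite{fednag}.

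\section{System Model and Preliminaries}

\subsection{Overview}
Worker $i\in\{1,\dots,N\}$ holds a fraction $\pi_i$ of the data and has a loss $F_i:\mathbb{R}^d\to\mathbb{R}$. The global loss $F\triangleq\sum_i\pi_iF_i$ has a minimizer $\bw^*$. As in~\cite{fednag}, every $F_i$ is
\begin{enumerate}
\item convex;
\item $\rho$-Lipschitz;
\item $\beta$-smooth, meaning that $\nabla F_i$ is $\beta$-Lipschitz, with $\beta>0$.
\end{enumerate}

\subsection{Algorithm}
Fix a step size $\eta>0$ and a momentum coefficient $0\le\gamma<1$. A \emph{NAG run with input} $\bg$ is the recursion
\begin{equation}\label{eq:nag}
\bv(t)=\gamma\bv(t-1)-\eta\bg(t-1),\qquad
\bw(t)=\bw(t-1)+\gamma\bv(t)-\eta\bg(t-1).
\end{equation}

\subsubsection{Local Updates}
The workers start from a common model and zero momentum. Worker $i$ updates its pair $(\bw_i,\bv_i)$ by \eqref{eq:nag} with input $\nabla F_i(\bw_i(t))$.

\subsubsection{Global Aggregation}
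Write $\bw(t)\triangleq\sum_i\pi_i\bw_i(t)$ and $\bv(t)\triangleq\sum_i\pi_i\bv_i(t)$. After every $\tau$ iterations, each worker replaces its pair by $(\bw(t),\bv(t))$, which leaves these averages unchanged. The algorithm stops at $T=K\tau$. Its output $\bw^{\mathrm f}$ is the model of least loss among $\bw(\tau),\bw(2\tau),\dots,\bw(T)$.

\subsection{Preliminary Analysis}

\subsubsection{Property of $F$}
As an average, $F$ inherits properties 1)--3). Integrating its gradient along a segment gives the usual inequality
\begin{equation}\label{eq:smooth}
F(\bw+\Delta)-F(\bw)\le\langle\nabla F(\bw),\Delta\rangle+\tfrac{\beta}{2}\|\Delta\|^2 .
\end{equation}

\subsubsection{Divergence of Gradient}
Let $\delta_i$ satisfy $\|\nabla F_i(\bw)-\nabla F(\bw)\|\le\delta_i$ for all $\bw$, and put $\delta\triangleq\sum_i\pi_i\delta_i$.

\subsubsection{Virtual Updates}
For $1\le k\le K$, let $[k]\triangleq\{(k-1)\tau,\dots,k\tau\}$. On $[k]$, the virtual pair $(\bw_{[k]},\bv_{[k]})$ is the NAG run with input $\nabla F(\bw_{[k]}(t))$ that equals $(\bw,\bv)$ at time $(k-1)\tau$.

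\begin{definition}[Descent Constant]
A number $\mu$ is a descent constant if, for all $k$ and all $t,t+1\in[k]$,
\begin{equation}\label{eq:descent}
F(\bw_{[k]}(t+1))\le F(\bw_{[k]}(t))-\mu\|\nabla F(\bw_{[k]}(t))\|^2 .
\end{equation}
\end{definition}

\section{Convergence Analysis of FedNAG}
We treat the drift first and the loss second. Theorems~\ref{thm:drift}, \ref{thm:main} and~\ref{thm:compare} carry the numbers of their counterparts in~\cite{fednag}.

\subsection{Bounding $\|\bw(t)-\bw_{[k]}(t)\|$}
For $0<\gamma<1$, let $A>B$ be the roots of
\begin{equation}\label{eq:roots}
(z-1)(\gamma z-1)=\eta\beta(\gamma z+z-1).
\end{equation}
At $z=1/\gamma$ the left side is smaller than the right, so the roots are real and $B<1/\gamma<A$. The function $h$ of~\cite{fednag} is
\begin{equation}\label{eq:h}
h(x)\triangleq\eta\delta\left[E_A(\gamma A)^x+E_B(\gamma B)^x-\frac1{\eta\beta}-\frac{\gamma^2(\gamma^x-1)-(\gamma-1)x}{(\gamma-1)^2}\right],
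\end{equation}
where
\[
E_A\triangleq\frac{\gamma A+A-1}{(A-B)(\gamma A-1)},\qquad
E_B\triangleq\frac{\gamma B+B-1}{(A-B)(1-\gamma B)}.
\]
For $\gamma=0$ we read $h$ as its limit $\hat h(x)\triangleq\frac\delta\beta\big((1+\eta\beta)^x-1\big)-\eta\delta x$.

\begin{theorem}\label{thm:drift}
For every $k$ and every $t\in[k]$,
\[
\|\bw(t)-\bw_{[k]}(t)\|\le h(t-(k-1)\tau).
\]
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:drift}.
\end{proof}

The proof writes $h$ as a sum of nonnegative terms, displayed in \eqref{eq:hsum}. Two facts can be read off from that sum.

\obs{1}{Shape of $h$.} We have $h(0)=h(1)=0$, and $h$ is nondecreasing on the nonnegative integers.

\obs{2}{Effect of $\eta$.} With the other parameters fixed, $h(\tau)=O(\eta^2)$ as $\eta\to0^+$.

\subsection{Bounding $F(\bw(T))-F(\bw^*)$}
The remaining constants of~\cite{fednag}, taken to be finite as they are there, are
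\[
p\triangleq\max_{k,\;t\in[k]}\frac{\|\gamma\bv_{[k]}(t)\|}{\|\eta\nabla F(\bw_{[k]}(t))\|},\qquad
\omega\triangleq\min_{k,\;t\in[k]}\frac1{\|\bw_{[k]}(t)-\bw^*\|^2},
\]
and, with the abbreviations $s\triangleq\eta(1+\gamma)$ and $q\triangleq\eta\gamma p$,
\[
\alpha\triangleq s\Big(1-\frac{\beta s}2\Big)-\frac{\beta q^2}2-\frac{(1-\beta s)(1+q^2)}2 .
\]

\begin{theorem}\label{thm:descent}
If $\beta\eta(1+\gamma)\le1$, then $\bar\alpha\triangleq(s-q)\big(1-\frac\beta2(s-q)\big)$ is a descent constant and $\bar\alpha\ge\alpha$. In particular, $\alpha$ is a descent constant.
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:descent}.
\end{proof}

We can now state the main theorem. For $\mu\ne0$, write
\[
f(\mu)\triangleq\frac1{2T\omega\mu}+\sqrt{\frac1{4T^2\omega^2\mu^2}+\frac{\rho h(\tau)}{\omega\mu\tau}}+\rho h(\tau).
\]

\begin{theorem}\label{thm:main}
Every descent constant $\mu>0$ satisfies
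\begin{equation}\label{eq:main}
F(\bw^{\mathrm f})-F(\bw^*)\le F(\bw(T))-F(\bw^*)\le f(\mu).
\end{equation}
In particular, \eqref{eq:main} holds with $\mu=\alpha$ when $0<\beta\eta(1+\gamma)\le1$, $0\le\gamma<1$ and $\alpha>0$.
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:main}.
\end{proof}

Three remarks relate this statement to the original.

\obs{1}{Sign of $\alpha$.} The condition $\alpha>0$ is not printed in~\cite[Theorem~3]{fednag}, but the proof there uses it, through condition~2 of~\cite[Theorem~2]{fednag}. It cannot be dropped. The bound is undefined at $\alpha=0$. For an example with $\alpha<0$, take one worker with $F(w)=\sqrt{1+w^2}$, and let $\rho=\beta=1$, $w(0)=1$, $T=\tau=1$, $\gamma=1/2$ and $\eta=1/10$. Then $\alpha\le s-(1-s)/2<0$ and $h(1)=0$, so $f(\alpha)=0$. Yet $w^{\mathrm f}=1-0.15/\sqrt2$ is not the minimizer.

\obs{2}{Last model.} The guarantee holds for $\bw(T)$, so the aggregator need not evaluate $F$ in order to select a model.

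\obs{3}{Use of $\bar\alpha$.} Since $f$ decreases on $(0,\infty)$, the choice $\mu=\bar\alpha$ is at least as good as $\mu=\alpha$. Under the same step size condition it is available whenever $\gamma p<1+\gamma$, even if $\alpha\le0$. We claim no novelty for $\bar\alpha$. It results from using Cauchy--Schwarz in place of Young's inequality in~\cite{fednag}, and as we recall a constant of this form appears in~\cite{hiermo}.

\section{Comparison between FedAvg and FedNAG}
Let $\hat\bw(t)$ be the averaged FedAvg model, that is, the case $\gamma=0$, with the same starting point. For $\eta\beta\le1$, the optimality gap of its best aggregated model is bounded in~\cite[Theorem~2]{wang} by
\[
\hat f\triangleq\frac1{2T\hat\omega\hat\alpha}+\sqrt{\frac1{4T^2\hat\omega^2\hat\alpha^2}+\frac{\rho\hat h(\tau)}{\hat\omega\hat\alpha\tau}}+\rho\hat h(\tau),
\]
where $\hat\alpha\triangleq\eta(1-\beta\eta/2)$ and $\hat\omega\triangleq\min_k\|\hat\bw((k-1)\tau)-\bw^*\|^{-2}$.

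Theorem~4 of~\cite{fednag} compares $f(\alpha)$ with $\hat f$ as $\eta\to0^+$, and its proof asserts that $\alpha>\hat\alpha$. However, $\alpha\le s-(1-\beta s)/2$, which tends to $-1/2$. So $f(\alpha)$ is not a valid bound in that regime. The intended conclusion is nevertheless true with a different descent constant.

\begin{theorem}\label{thm:compare}
Fix the losses, $T$, $\tau$, $0<\gamma<1$, and a starting model that does not minimize $F$. For all sufficiently small $\eta$, FedNAG has a positive descent constant $\mu=\eta(1+\gamma)-O(\eta^2)$, and
\[
\lim_{\eta\to0^+}\frac{f(\mu)}{\hat f}=\frac1{1+\gamma}<1 .
\]
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:compare}.
\end{proof}

\obs{1}{Scope.} As in~\cite{fednag}, this compares two upper bounds. Both grow like $1/\eta$ when $T$ is fixed.

\section{Conclusion}
The FedNAG bound can be proved without estimating any momentum gap and without a conditional convergence theorem. One scalar comparison gives the exact drift function, and one induction turns it into the final bound. The shorter argument also covers the last model, and it allows a valid comparison with FedAvg for small step sizes.

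\appendices

\section{Proof of Theorem~\ref{thm:drift}}\label{app:drift}
We (1) eliminate the momentum, (2) compare the drift with a scalar sequence, and (3) check that the resulting bound is $h$. Shift time so that $[k]=\{0,\dots,\tau\}$, and take the local values at time $\tau$ before aggregation.

\subsection{Eliminating the Momentum}
For a scalar or vector sequence $\bg$, define
\[
(L\bg)(t)\triangleq\sum_{j=0}^{t-1}\kappa_{t-j}\,\bg(j),\qquad
\kappa_n\triangleq\eta(1+\gamma+\dots+\gamma^n)>0 .
\]
In any run of \eqref{eq:nag} we have $\bv(t)=\gamma^t\bv(0)-\eta\sum_{j<t}\gamma^{t-1-j}\bg(j)$. Summing the increments of $\bw$ therefore gives
\begin{equation}\label{eq:unroll}
\bw(t)=\bw(0)+\sum_{n=1}^{t}\gamma^{n+1}\bv(0)-(L\bg)(t).
\end{equation}
The local and virtual runs start from the same pair, so
\begin{equation}\label{eq:diff}
\bw_i-\bw_{[k]}=-L\big(\nabla F_i(\bw_i)-\nabla F(\bw_{[k]})\big).
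\end{equation}

\subsection{Bounding $\|\bw(t)-\bw_{[k]}(t)\|$}
Put $r(t)\triangleq\sum_i\pi_i\|\nabla F_i(\bw_i(t))-\nabla F_i(\bw_{[k]}(t))\|$. By smoothness, \eqref{eq:diff} and the definition of $\delta$,
\[
r\le\beta\sum_i\pi_i\|\bw_i-\bw_{[k]}\|\le\beta L(r+\delta).
\]
Since $(Lu)(t)$ involves only times before $t$, the equation $u=\delta+\beta Lu$ defines a scalar sequence $u$, with $u(t)\ge u(0)=\delta$. The weights of $L$ are positive, so induction on $t$ gives $r+\delta\le u$. Now average \eqref{eq:diff} over $i$ before taking norms. Because $\nabla F=\sum_i\pi_i\nabla F_i$,
\begin{equation}\label{eq:hsum}
\|\bw(t)-\bw_{[k]}(t)\|\le(Lr)(t)\le\sum_{j=0}^{t-1}\kappa_{t-j}\big(u(j)-\delta\big)
=\frac{u(t)-\delta}\beta-\delta\sum_{n=1}^t\kappa_n .
\end{equation}

\subsection{Identifying $h$}
If $\gamma=0$, then $u(t)=\delta(1+\eta\beta)^t$ and the right side of \eqref{eq:hsum} is $\hat h(t)$. Let $\gamma>0$. By \eqref{eq:unroll}, $u$ is the scalar NAG run from $(u,v)=(\delta,0)$ with input $-\beta u$. Each step multiplies $(u,v)^{\mathrm T}$ by
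\[
\begin{pmatrix}1+\eta\beta(1+\gamma)&\gamma^2\\ \eta\beta&\gamma\end{pmatrix}.
\]
By \eqref{eq:roots}, this matrix has trace $(1+\eta\beta)(1+\gamma)=\gamma(A+B)$ and determinant $\gamma(1+\eta\beta)=\gamma^2AB$. Its eigenvalues are thus $\gamma A$ and $\gamma B$. Matching $u(0)=\delta$ and $u(1)=\delta\gamma(A+B-1)$ gives
\[
u(t)=\delta\,\frac{(A-1)(\gamma A)^t+(1-B)(\gamma B)^t}{A-B}
=\eta\beta\delta\big[E_A(\gamma A)^t+E_B(\gamma B)^t\big],
\]
where the second equality is \eqref{eq:roots} at $z=A$ and $z=B$. Finally, a geometric sum gives
\[
\sum_{n=1}^t\kappa_n=\eta\sum_{n=1}^t\frac{\gamma^{n+1}-1}{\gamma-1}
=\eta\,\frac{\gamma^2(\gamma^t-1)-(\gamma-1)t}{(\gamma-1)^2}.
\]
Hence the right side of \eqref{eq:hsum} is exactly $h(t)$ as defined in \eqref{eq:h}. \qed

\section{Proof of Theorem~\ref{thm:descent}}\label{app:descent}
Let $\bg=\nabla F(\bw_{[k]}(t))$. By \eqref{eq:nag}, the virtual step is $\Delta=\gamma^2\bv_{[k]}(t)-s\bg$. The definition of $p$ gives $\|\gamma^2\bv_{[k]}(t)\|\le q\|\bg\|$. As $\beta s\le1$, it follows that $\|\bg+\beta\Delta\|\le(1-\beta s+\beta q)\|\bg\|$. Completing the square in \eqref{eq:smooth},
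\[
F(\bw_{[k]}(t+1))-F(\bw_{[k]}(t))\le\frac{\|\bg+\beta\Delta\|^2-\|\bg\|^2}{2\beta}
\le\frac{(1-\beta(s-q))^2-1}{2\beta}\|\bg\|^2=-\bar\alpha\|\bg\|^2 .
\]
Moreover, $\bar\alpha-\alpha=\frac12(1-\beta s)(1-q)^2\ge0$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
We (1) describe one round and (2) induct over the rounds. Write $a=\omega\mu$ and $e=\rho h(\tau)\ge0$, and use the convention $1/0=\infty$.

\subsection{One Round}
Fix $k$ and let $c(t)=F(\bw_{[k]}(t))-F(\bw^*)\ge0$. Convexity gives $c(t)\le\|\nabla F(\bw_{[k]}(t))\|\,\|\bw_{[k]}(t)-\bw^*\|$, so $\omega c(t)^2\le\|\nabla F(\bw_{[k]}(t))\|^2$. By \eqref{eq:descent},
\[
c(t+1)\le c(t)-ac(t)^2\le\frac{c(t)}{1+ac(t)},\qquad\text{so}\qquad\frac1{c(t+1)}\ge\frac1{c(t)}+a .
\]
Let $x_k=F(\bw(k\tau))-F(\bw^*)$ and $y_k=F(\bw_{[k]}(k\tau))-F(\bw^*)$. Over the $\tau$ steps of round $k$, $c$ goes from $x_{k-1}$ to $y_k$. This gives the first inequality below, and Theorem~\ref{thm:drift} with the Lipschitz property gives the second:
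\begin{equation}\label{eq:round}
\frac1{y_k}\ge\frac1{x_{k-1}}+a\tau,\qquad x_k\le y_k+e .
\end{equation}

\subsection{All Rounds}
Put $\varepsilon=f(\mu)-e$. By the quadratic formula, $\varepsilon$ is the positive solution of
\begin{equation}\label{eq:eps}
a\tau=\frac1{K\varepsilon}+\frac e{\varepsilon^2}.
\end{equation}
We claim that $y_k\le K\varepsilon/k$ for $1\le k\le K$. For $k=1$, we have $1/y_1\ge a\tau\ge1/(K\varepsilon)$. Suppose the claim holds for some $k<K$, and let $z=K\varepsilon/k\ge\varepsilon$. By \eqref{eq:round} and \eqref{eq:eps},
\[
\frac1{y_{k+1}}\ge\frac1{z+e}+a\tau\ge\frac1z-\frac e{\varepsilon^2}+a\tau=\frac{k+1}{K\varepsilon}.
\]
This proves the claim, and so $x_K\le y_K+e\le\varepsilon+e=f(\mu)$. The first inequality in \eqref{eq:main} holds by the choice of $\bw^{\mathrm f}$, and the case $\mu=\alpha$ follows from Theorem~\ref{thm:descent}. \qed

\medskip
\noindent\emph{Remark.} The conditional bound~\cite[Theorem~2]{fednag} was not needed, but it also follows from \eqref{eq:round}. If $y_k\ge\theta>0$ for all $k$, then $1/x_k\ge1/y_k-e/\theta^2\ge1/x_{k-1}+a\tau-e/\theta^2$. Hence $1/x_K\ge T\big(a-e/(\tau\theta^2)\big)$, which is that bound.

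\section{Proof of Theorem~\ref{thm:compare}}\label{app:compare}
All implied constants are independent of $\eta$. Let $\bg_0=\nabla F(\bw(0))$, which is nonzero by convexity. Gradients have norm at most $\rho$ and $T$ is fixed, so every local and virtual model is $\bw(0)+O(\eta)$. By smoothness, both the averaged input $\sum_i\pi_i\nabla F_i(\bw_i(t))$ and the virtual input $\bg=\nabla F(\bw_{[k]}(t))$ equal $\bg_0+O(\eta)$.

The momentum $\bv_{[k]}(t)$ arises from zero by the first recursion in \eqref{eq:nag}, with the averaged input before time $(k-1)\tau$ and the virtual input from then on. Therefore
\[
\bv_{[k]}(t)=-\eta\sigma_t\bg_0+O(\eta^2),\qquad \sigma_t=\sum_{j=0}^{t-1}\gamma^j\ge0,
\]
and the virtual step is $\Delta=-\eta(1+\gamma+\gamma^2\sigma_t)\bg+O(\eta^2)$. By \eqref{eq:smooth},
\[
F(\bw_{[k]}(t+1))-F(\bw_{[k]}(t))\le-\eta(1+\gamma)\|\bg\|^2+O(\eta^2).
\]
For small $\eta$ we have $\|\bg\|\ge\|\bg_0\|/2$. Hence, for a suitable constant $C$ and all small $\eta$, the number $\mu=\eta(1+\gamma)-C\eta^2$ is a positive descent constant.

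The FedAvg models are also $\bw(0)+O(\eta)$, so both $\omega$ and $\hat\omega$ tend to $\omega_0=\|\bw(0)-\bw^*\|^{-2}$. By \eqref{eq:hsum}, $h(\tau)$ and $\hat h(\tau)$ are $O(\eta^2)$. Consequently
\[
\eta f(\mu)\to\frac1{T\omega_0(1+\gamma)}\qquad\text{and}\qquad\eta\hat f\to\frac1{T\omega_0},
\]
and the ratio tends to $1/(1+\gamma)$. \qed

\end{document}
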